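# Sharp Communication Bounds for Exact Entanglement Simulation with Many Parties and Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brassard, Devroye and Gravel simulate arbitrary local measurements on any $m$-party quantum state exactly, using $O(m^2)$ expected bits when the dimensions and numbers of outcomes are bounded. We determine the leading term of the optimal cost in their model, uniformly in the number $m$ of parties and their dimension $d$. Given exact real arithmetic, every state can be simulated with $m(d-1)\lg(m^2d)+O(md\lg\lg 4d)$ expected bits, for any number of outcomes and without shared randomness. All but an exponentially small fraction of pure states require $m(d-1)\lg(m^2d)-O(md)$ expected bits, even with shared randomness. For these typical states, direct links between all parties save at most a fraction $2/m$ of the leading term. A broadcast channel does better: up to $O(md\lg\lg md)$ bits, the cost of a typical state then lies between $\lfloor m/2\rfloor(d-1)\lg(m^3d)$ and $\frac m2(d-1)\lg(m^3d)+\frac m4\lg m$. We also give bounds for unequal dimensions in the original model.

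**Keywords:** communication complexity, entanglement simulation, exact sampling, random states, broadcast.

## 1. Introduction

Let $\rho$ be a density matrix on $\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_m}$, where $m\ge2$ and every $d_i\ge2$. Each of $m$ classical parties, called *custodians*, receives the description of a POVM $\{M_{ij}\}_{j\in[n_i]}$ on $\mathbb C^{d_i}$. They *simulate $\rho$ exactly* if, for every choice of POVMs, their outputs are $(j_1,\dots,j_m)$ with probability $\mathrm{Tr}(\rho\bigotimes_iM_{ij_i})$. In the *leader model* of Brassard, Devroye and Gravel [1], the custodians talk only to one additional party, who knows $\rho$ but none of the POVMs. The *cost* of a protocol is its expected number of bits on the worst choice of POVMs.

Write $D=\prod_id_i$ and $n=\prod_in_i$. The protocol of Ref. [1] costs at most
$$(\lceil\lg n\rceil+\lceil2\lg D\rceil+2\lceil\lg m\rceil+2)\sum_in_id_i^2+9\Big(m+\sum_id_i^2\Big).$$
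This is of order $m^2d^3\lg d$ when all $d_i$ and $n_i$ equal $d$. Our bounds involve instead
$$r_i=d_i-1,\qquad N=\sum_ir_i,\qquad w_i=r_i\lg\frac{N^2}{r_i},\qquad W=\sum_iw_i .$$
For equal dimensions, $W=m(d-1)\lg(m^2d)-O(m)$.

The subject goes back to Refs. [3–5]. For two parties, Massar, Bacon, Cerf and Cleve [6] used $O(d\lg d)$ expected bits. Castellano, Sekatski and Brunner [7] recently obtained $(3+o(1))d\lg d$ with one-way communication and shared randomness. Lower bounds of order $d$ appear in Refs. [4,8]. De Gois, Santos and Vieira [10] showed that no finite worst-case bound exists in dimension four or more. For the $m$-qubit GHZ state, Broadbent, Chouha and Tapp [9] proved a lower bound of $m\lg m-2m$ bits, and $O(m\lg m)$ expected bits suffice for equatorial measurements [2].

Section 2 adapts the remote rejection test of Ref. [1] to product vectors. Section 3 uses it to simulate every state at cost
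$$W+\sum_id_i\lg\lg d_i+O(N).$$
As in Ref. [1], there is no shared randomness and the custodians need not know $\rho$. As in Sections 2 and 3 of that paper, we assume exact real arithmetic. Unlike there, the custodians use private randomness.

Section 4 proves a lower bound across every cut, for all but a fraction $2^{-\Omega(N)}$ of pure states. It implies that these states cost at least $W-O(N)$ in the leader model, provided no $w_i$ exceeds $W/2$. For equal dimensions, the optimal cost is thus $(1+o(1))m(d-1)\lg(m^2d)$, however $md$ tends to infinity. For fixed $d$, it is determined to within $O(m)$ bits.

Ref. [1] asks whether a complete graph of links would help, and notes that the gain is at most a factor of two. For typical pure states with equal dimensions, we show that the gain is at most a fraction $2/m$ of the leading term. Section 5 shows that, for typical pure states with equal dimensions, broadcast does lower the leading constant. For qubits, the cost drops from $(2+o(1))m\lg m$ to at most $(\frac74+o(1))m\lg m$.

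Throughout, $C$ denotes an absolute constant that may change from line to line. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute as well.

## 2. Remote Sampling of Product Vectors

**Definition 1.** To *tilt* a distribution by a nonnegative function $b$ is to reweight it by $b/\mathbf E(b)$.

Let $0\le a\le b$. Draw $u$ from the tilt by $b$, and $U$ independently and uniformly from $[0,1]$. The test $Ub(u)\le a(u)$ succeeds with probability $\mathbf E(a)/\mathbf E(b)$, and conditioned on success $u$ follows the tilt by $a$. This is von Neumann's rejection method [11].

Following Ref. [1], the leader decides the test from successively better approximations. We bound the errors in the positive semidefinite order, which avoids any loss proportional to the total dimension $D$. In this section $m=1$ is allowed.

**Lemma 1.** *Let $u_i\in\mathbb C^{d_i}$, $i\in[m]$, be independent and finitely supported, with $\mathbf E(u_iu_i^*)=c_iI$ and $c_i\ge1/(4d_i)$. For $\beta\ge0$ and matrices $0\le\sigma\le\sigma'\ne0$, put*
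$$a(u)=\mathrm{Tr}\Big(\sigma\bigotimes_iu_iu_i^*\Big),\qquad b(u)=\mathrm{Tr}\Big(\sigma'\bigotimes_i(u_iu_i^*+\beta I)\Big).$$
*Suppose $u$ is drawn from the tilt by $b$ and custodian $i$ holds $u_i$. Suppose the leader knows the functions $a,b$, the variable $U$, and every real coordinate of $u$ to within $3/N$. Then he can decide whether $Ub(u)\le a(u)$ with $O(N)$ further expected bits.*

*Proof.* The leader knows a box containing $u$. Until the test has the same answer throughout the box, he asks the custodians to halve all its sides. Each such round costs $O(N)$ bits.

After $t$ rounds, set $\eta_i=2^{-t}d_i/N$, so that $\sum_i\eta_i\le2^{1-t}$. For $u'$ in the box, $e_i=u_i'-u_i$ satisfies $\|e_i\|^2\le72\eta_i^2/d_i$. Hence $\Delta_i=u_i'u_i'^*-u_iu_i^*$ obeys
$$\pm\Delta_i\le\eta_iu_iu_i^*+(1+\eta_i^{-1})e_ie_i^*\le E_i,\qquad\text{where }E_i=\eta_i\big(u_iu_i^*+216I/d_i\big).$$
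Inequalities of this form tensorize. Indeed, adding $(E_1+\Delta_1)\otimes(E_2\mp\Delta_2)\ge0$ to $(E_1-\Delta_1)\otimes(E_2\pm\Delta_2)\ge0$ gives $\pm\Delta_1\otimes\Delta_2\le E_1\otimes E_2$.

Let $P_i=u_iu_i^*+\beta I$. Expanding the tensor products shows that $|a(u')-a(u)|$ and $|b(u')-b(u)|$ are both at most
$$\varepsilon(u)=\mathrm{Tr}\,\sigma'\Big(\bigotimes_i(P_i+E_i)-\bigotimes_iP_i\Big).$$
Another round is needed only if $|a(u)-Ub(u)|\le2\varepsilon(u)$. Given $u$, this has probability at most $4\varepsilon(u)/b(u)$. In the untilted distribution, $\mathbf E(E_i)\le865\eta_i\mathbf E(P_i)$, and both sides are multiples of $I$. So another round is needed with probability at most
$$4\,\mathbf E(\varepsilon)/\mathbf E(b)\le4\big(\exp(1730\cdot2^{-t})-1\big).$$
Summing over $t$ bounds the expected number of rounds by a constant. ∎

## 3. Simulation of Quantum Entanglement

The protocol rounds each POVM at random to one whose vectors lie on a lattice. It simulates the rounded POVMs one custodian at a time. A final rejection test, which almost always accepts, removes the effect of rounding. We need three facts, in which $r=d-1$.

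**Fact 1.** For every POVM $\{M_j\}$ on $\mathbb C^d$, there are a finitely supported random pair $(J,v)$ and a number $c\ge1/(4d)$ such that $\mathbf E(\mathbf 1_{J=j}vv^*)=cM_j$ for all $j$. Moreover, $\frac12<\|v\|\le1$, and one coordinate of $v$, its *pivot*, is a power of two in $[1/(2\sqrt d),1]$.

To see this, diagonalize each $M_j$. Multiply each unit eigenvector by a scalar of modulus in $(\frac12,1]$ that turns its largest coordinate into a power of two. Each $M_j$ is then a nonnegative combination of matrices $vv^*$. Normalize all the coefficients together into a probability distribution. Taking traces gives $cd=\mathbf E\|v\|^2\ge\frac14$.

**Fact 2.** For $v\in\mathbb C^d$ and $h>0$, there is a random $\hat v\in h\mathbb Z^{2d}$, called an *$h$-rounding* of $v$, that is within $3h/2$ of $v$ in every real coordinate and satisfies
$$\mathbf E(\hat v\hat v^*\mid v)=vv^*+\tfrac12h^2I .$$
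Write a real coordinate as $h(k+s)$, with $k\in\mathbb Z$ and $|s|\le\frac12$. Independently of the other coordinates, replace it by $h(k-1)$, $hk$ or $h(k+1)$ with probabilities $\frac12(\frac12-s)^2$, $\frac34-s^2$ and $\frac12(\frac12+s)^2$. The error has mean zero and variance $h^2/4$ for every $s$. This is the triangular dither of signal processing [12].

**Fact 3.** If $h\le r^{-1/2}$, an $h$-rounding of a vector from Fact 1 can be sent with $r\lg(1/(rh^2))+O(r)$ bits. If $h\le d^{-1/2}$, an $h$-rounding of any unit vector can be sent with $d\lg(1/(dh^2))+O(d)$ bits.

For the first claim, the position and rounded value of the pivot have $2^{O(r)}$ possibilities. The other coordinates form a point of $h\mathbb Z^{2r}$. The cubes of side $h$ centred at the possible points are disjoint and lie in a ball of radius $4$, which has volume $(16\pi)^r/r!$. The second claim is the same count without a pivot.

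Set $h=1/N$. The *base distribution* of custodian $i$ is that of $(J_i,v_i,\hat v_i)$, where $(J_i,v_i)$ comes from Fact 1 with constant $c_i$, and $\hat v_i$ is an $h$-rounding of $v_i$. Thus $\mathbf E(\hat v_i\hat v_i^*)=\hat c_iI$ with $\hat c_i=c_i+h^2/2$. From now on,
$$a(v)=\mathrm{Tr}\Big(\rho\bigotimes_iv_iv_i^*\Big),\qquad b(v)=\mathrm{Tr}\Big(\rho\bigotimes_i\big(v_iv_i^*+\tfrac12h^2I\big)\Big).\tag{1}$$

**Algorithm 1.** Let $g_i=(d_i\lg d_i)^{-1/2}$. Each test uses a fresh $U$, and the leader announces its result to the custodians involved.

1. The leader sets $\rho_1=\rho$.
2. For $i=1,\dots,m$, let $\sigma$ be the reduced state of $\rho_i$ on system $i$.
   - (a) Consider a random unit eigenvector $s$ of $\sigma$ with $\mathbf E(ss^*)=\sigma$, and its $g_i$-rounding $\hat s$. The leader draws $\hat s$ from this distribution tilted by $\|\hat s\|^2$, and sends it to custodian $i$.
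   - (b) The custodian draws $(J_i,v_i,\hat v_i)$ from his base distribution tilted by $|\langle\hat s,\hat v_i\rangle|^2$. He sends a $(1/r_i)$-rounding of $v_i$.
   - (c) Using Lemma 1, they test whether $U\langle\hat v_i,(\sigma+\frac12g_i^2I)\hat v_i\rangle\le\langle\hat v_i,\sigma\hat v_i\rangle$. If not, they return to (a).
   - (d) The custodian sends $\hat v_i$. The leader sets $\rho_{i+1}=(\hat v_i^*\otimes I)\rho_i(\hat v_i\otimes I)/\langle\hat v_i,\sigma\hat v_i\rangle$.
3. Using Lemma 1, all parties test whether $Ub(v)\le a(v)$. If not, they return to step 1.
4. Each custodian $i$ outputs $J_i$.

**Theorem 1.** *Algorithm 1 simulates every state exactly, under arbitrary POVMs, at cost at most*
$$W+\sum_id_i\lg\lg d_i+O(N).$$

*Proof.* The normalizing constant in step 2(b) is $\hat c_i\|\hat s\|^2$, which cancels the tilt in step 2(a). Averaging over $\hat s$ with Fact 2, the custodian's triple follows the tilt by $\langle\hat v_i,(\sigma+\frac12g_i^2I)\hat v_i\rangle$. His message locates each real coordinate of $\hat v_i$ to within $3/r_i$, so Lemma 1 applies to this one custodian. The test succeeds with probability $(1+\frac12d_ig_i^2)^{-1}$. The accepted triple has density $\langle\hat v_i,\sigma\hat v_i\rangle/\hat c_i$ relative to the base distribution.

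These densities telescope. After step 2, the product of the base distributions has been tilted by $\mathrm{Tr}(\rho\bigotimes_i\hat v_i\hat v_i^*)$. By Fact 2, the pair $(J,v)$ therefore follows the tilt by $b$, and Lemma 1 applies in step 3. The accepted pair follows the tilt by $a$. By Fact 1, this gives $J$ the required distribution. The expected number of executions of steps 1–3 is
$$\frac{\mathbf E(b)}{\mathbf E(a)}=\prod_i\frac{\hat c_i}{c_i}\le\prod_i(1+2d_ih^2)\le e^{4Nh^2}.\tag{2}$$

By Fact 3 and Lemma 1, one pass through steps 2(a)–(c) costs $r_i\lg r_i+d_i\lg\lg d_i+O(r_i)$ expected bits. The expected number of passes is $1+1/(2\lg d_i)$, so the repetitions add $O(r_i)$.

In step 2(d), each of the $2r_i$ real coordinates outside the pivot has at most $7N/r_i$ possible values, given the message of step 2(b). This step therefore costs $2r_i\lg(N/r_i)+O(r_i)$ bits. In all, step 2 spends $w_i+d_i\lg\lg d_i+O(r_i)$ expected bits on link $i$.

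Step 3 costs $O(N)$ expected bits. By Wald's identity, the restarts multiply the total by the quantity in Eq. (2), which is $1+O(1/N)$. This adds $O(\lg N)$ bits. ∎

If the leader must also learn the outcomes, a further $\sum_i\lceil\lg n_i\rceil$ bits suffice.

## 4. A Lower Bound Across Every Cut

We now allow links between all parties, and an arbitrary shared random variable $\lambda$ that includes all private randomness. Everyone may know the state. At each step, a party sends a bit to a party of its choice, waits for the next bit from a party of its choice, or halts. Its actions and output are measurable functions of its input, of $\lambda$, and of the bits it has read. For every input, almost surely, all parties halt and every bit sent is read. There is no clock, so silence carries no information.

A *cut* is a partition of $[m]$ into nonempty sets $A$ and $B$, with the leader, if any, on either side. Put $N_A=\sum_{i\in A}r_i$, $W_A=\sum_{i\in A}w_i$ and $\Gamma_A=\prod_{i\in A}r_i!$. Then
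$$W_A\le2N_A\lg N,\qquad\Gamma_A\le N^{2N_A}2^{-W_A}\le N^{N_A}.\tag{3}$$
Our bounds are vacuous for bounded $N$, so we assume that $N$ is large.

Let $\Psi\in\bigotimes_i\mathbb C^{d_i}$ be a standard complex Gaussian vector, so that $\Psi/\|\Psi\|$ is a uniformly random pure state. We use Gaussian concentration [16] in the following form: an $\ell$-Lipschitz real function of $\Psi$ deviates from its mean by more than $s$ with probability at most $2e^{-s^2/\ell^2}$.

Let $\Omega_i$ be the set of unit vectors in $\mathbb C^{d_i}$ with positive first coordinate. It represents almost all rays and carries their uniform probability measure. We write $\mu$ for any product of these measures, and identify points of $\Omega_A=\prod_{i\in A}\Omega_i$ with product vectors. Define $F(z)=\langle\Psi,z\rangle$, linear in $z$. For a cut, write $F(x,y)=F(x\otimes y)$.

The idea of the proof comes from Ref. [10], where an overlap statistic that vanishes at zero is shown to have zero slope there. We show that, given the transcript, the density of $F$ vanishes at zero to order about $\min(N_A,N_B)/4$. We then bound its derivatives through operator norms. Klartag and Regev [13] used related spectral bounds for orthogonal vectors.

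**Fact 4.** Consider an exact simulation of $\Psi/\|\Psi\|$ on independent, uniformly random orthonormal bases. Let $(x,y)\in\Omega_A\times\Omega_B$ represent the basis vectors that are output. Let $\tau$ list the strings sent on the directed links across the cut, and let $|\tau|$ be their total length. For almost every $\lambda$, the following hold.

1. The transcripts of positive probability satisfy $\sum_\tau2^{-|\tau|}\le1$.
2. The triple $(\tau,x,y)$ has a density of the form $f_\tau(x)g_\tau(y)$, where $f_\tau,g_\tau$ are bounded and $f_\tau g_\tau\le D\le2^N$.

Furthermore,
$$\mathbf E_\lambda\sum_\tau f_\tau(x)g_\tau(y)=D|F(x,y)|^2/\|\Psi\|^2\quad\text{almost everywhere.}\tag{4}$$

To justify this, say that a side *fits* $\tau$ if, when supplied with the incoming strings of $\tau$, it reads them entirely, sends exactly the outgoing ones, and halts. Suppose $A$ fits $\tau$, $B$ fits $\tau'$, and on each link one of the two strings is a prefix of the other. By induction on the steps of the actual run, each side acts as it does in its fitted run. Almost surely all parties halt with no bit unread, and then the actual transcript equals both $\tau$ and $\tau'$.

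Hence distinct transcripts of positive probability disagree in some bit, which gives the first claim. Also, up to a null set, the event that the transcript is $\tau$ is the intersection of two independent events. Each side outputs one of $\prod d_i$ product basis vectors, each distributed according to $\mu$, which gives the second claim. Equation (4) is the Born rule.

**Fact 5.** Let $\Pi$ project onto a subspace of $\bigotimes_{i\in A}\mathbb C^{d_i}$ of dimension at most $q$. For every integer $j\ge0$,
$$\int\|\Pi x\|^{2j}d\mu(x)\le\binom{j+q-1}{j}\Big/\prod_{i\in A}\binom{j+r_i}{j}\le\Gamma_A(j+1)^{q-1-N_A}.\tag{5}$$
Indeed, $\int(xx^*)^{\otimes j}d\mu$ is the projector onto $\bigotimes_i\mathrm{Sym}^j\mathbb C^{d_i}$, divided by its rank. That space consists of symmetric tensors, and $\Pi^{\otimes j}$ has trace at most $\binom{j+q-1}{j}$ on the symmetric tensors.

Let $\alpha(x)=1-\|\Pi x\|^2$ be the squared distance from $x$ to the subspace. We have $e^{-2\alpha}\le1-\alpha$ when $\alpha\le\frac12$. Taking $j=\lfloor u/2\rfloor$ therefore gives
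$$\int_{\alpha\le1/2}e^{-u\alpha}d\mu\le\Gamma_A(2/u)^s\qquad(u>0,\ \ 0\le s\le N_A-q+1).\tag{6}$$

**Fact 6.** With probability $1-2^{-\Omega(N)}$, the vector $\Psi$ has the following properties.

1. $\|\Psi\|^2\ge D/2$ and $\|F\|_{L^4(\mu)}\le3$.
2. For every cut and almost every $x$, the map $F(x,\cdot):\Omega_B\to\mathbb C$ is a submersion at each of its zeros. The same holds with the sides exchanged.

The first bound is a chi-square tail bound, since $D>N$. Next, $\|F\|_4$ has mean at most $2^{1/4}$. It is $\sqrt{2/N}$-Lipschitz in $\Psi$, by the first inequality of Eq. (5) with $A=[m]$, $q=1$ and $j=2$.

For the second property, fix $x$ and use the affine coordinates $y_i\propto(1,z_i)$. Up to a smooth positive factor, $F(x,\cdot)$ is a holomorphic polynomial with independent Gaussian coefficients. It has a singular zero only if minus its constant term is a critical value of the remaining terms. This has probability zero by Sard's theorem, and Fubini's theorem finishes the argument.

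For the next two lemmas, fix a cut with $N^{0.9}\le N_A\le N_B$, and measurable sets $\mathcal U\subseteq\Omega_A$ and $\mathcal V\subseteq\Omega_B$. Proper subsets are needed only in Section 5. Put
$$\gamma=\max\{\mu(\mathcal U),\,\mu(\mathcal V),\,\Gamma_BN^{-N_B}\},\qquad L=\min(W_A,W_B)+\lg(1/\gamma),\qquad k=\lfloor N_A/4\rfloor.$$
Note that $L\le2N\lg N$. For $\xi\in\mathbb C$, let $T_\xi:L^2(\mathcal V,\mu)\to L^2(\mathcal U,\mu)$ have kernel $\exp(2\mathrm i\,\mathrm{Re}(\xi F(x,y)))$. Writing $\zeta=|\xi|/N_A$, define
$$K=\int_{\mathbb C}\|T_\xi\|\min(\zeta^k,\zeta^{2N})\,d\xi .$$

**Lemma 2.** *Except with probability $2^{-N^{3/2}}$, we have $K\le C^N2^{-L/2}$.*

*Proof.* Let $q=\lceil\sqrt N\rceil$ and $R=|\xi|^2$. The Gaussian characteristic function gives
$$\mathbf E\|T_\xi\|^{2q}\le\mathbf E\,\mathrm{Tr}(T_\xi T_\xi^*)^q=\int_{\mathcal U^q\times\mathcal V^q}\exp\Big(-R\Big\|\sum_{j=1}^q(x_j-x_{j+1})\otimes y_j\Big\|^2\Big)d\mu,$$
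where $x_{q+1}=x_1$. For $j\ge2$, let $\alpha_j$ be the squared distance from $x_j$ to the span of $x_{j+1},\dots,x_{q+1}$. Let $\beta_j$ be the squared distance from $y_j$ to the span of $y_1,\dots,y_{j-1}$.

Apply Gram–Schmidt to $y_1,\dots,y_q$. The component of the sum along the vector obtained from $y_j$ is $\sqrt{\beta_j}\,x_j$ plus a combination of $x_{j+1},\dots,x_{q+1}$. The squared norm of the sum is therefore at least $\sum_{j\ge2}\alpha_j\beta_j$.

Put $s_A=N_A-q$ and $s_B=N_B-q$. Integrate over $x_2,\dots,x_q$ in this order, using Eq. (6). Then integrate over $y_q,\dots,y_2$. We obtain $\mathbf E\|T_\xi\|^{2q}\le\kappa^{q-1}$, where
$$\kappa=\sup_\beta\int_{\mathcal V}\Big(\gamma e^{-R\beta/2}+\Gamma_A\Big(\frac2{R\beta}\Big)^{s_A}\Big)d\mu$$
and $\beta(y)$ ranges over the squared distances to subspaces of dimension at most $q$.

By Eq. (6), the first term integrates to at most $\gamma(e^{-R/4}+\Gamma_B(4/R)^{s_B})$. For the second term, let $t\le\frac12$ and take $u=2N/t$ in Eq. (6). Since $N^q\le C^N$, this gives
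$$\mu\{\beta\le t\}\le e^{2N}\Gamma_B(t/N)^{s_B+1}\le C^N\gamma\,t^{s_B+1}.$$
As $s_A\le s_B$ and $\mu(\mathcal V)\le\gamma$, summing over dyadic ranges of $\beta$ yields $\int_{\mathcal V}\beta^{-s_A}d\mu\le C^N\gamma$. Hence
$$\kappa\le C^N\gamma\big(\Gamma_AR^{-s_A}+\Gamma_BR^{-s_B}+e^{-R/4}\big).$$

Substitute $R=N_A^2\zeta^2$ and use Eq. (3) on each term.

- The first term is at most $C^N2^{-W_A}\zeta^{-2s_A}$, because $(N/N_A)^{N_A}\le e^N$.
- If $N_A\ge N/8$, the second term is at most $C^N2^{-W_B}\zeta^{-2s_B}$. Otherwise $\Gamma_BN_A^{-2N_B}\le N^{-0.8N_B}\le N^{-0.7N}\le2^{-W_A}$, and it is at most $C^N2^{-W_A}\zeta^{-2s_B}$.
- The third term is at most $(8N/R)^{2N}\le C^NN^{-1.6N}\zeta^{-4N}\le C^N2^{-W_A}\zeta^{-4N}$.

Thus $\kappa\le C^N2^{-L}\max(\zeta^{-2s_A},\zeta^{-4N})$. Since $L/q=O(N)$ and $s_A(1-1/q)\ge N_A/2$,
$$\big(\mathbf E\|T_\xi\|^{2q}\big)^{1/2q}\le C^N2^{-L/2}\max(\zeta^{-N_A/2},\zeta^{-2N}).$$
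Minkowski's integral inequality now gives $(\mathbf EK^{2q})^{1/2q}\le C^N2^{-L/2}$. By Markov's inequality, $K$ exceeds $2^N$ times this bound with probability at most $2^{-2qN}$. ∎

**Lemma 3.** *Suppose $\Psi$ is as in Fact 6 and $K<\infty$. Let $f,g\ge0$ be bounded and measurable, vanish outside $\mathcal U$ and $\mathcal V$ respectively, and satisfy $fg\le2^N$. Put $P=\int fg\,d\mu$, and assume*
$$\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\int_{|F|\le\varepsilon}fg\,d\mu=0.\tag{7}$$
*Then, for every $t\ge1$,*
$$\int_{|F|\le t}fg\,d\mu\le P/N+(60t)^{3N}K\sqrt P .$$

*Proof.* The image of the measure $fg\,d\mu$ under $F$ has Fourier transform $\hat\phi(\xi)=\langle f,T_\xi g\rangle$. Since $K<\infty$ and $\|T_\xi\|\le1$, it has a density
$$\phi(w)=\pi^{-2}\int e^{-2\mathrm i\,\mathrm{Re}(\xi w)}\hat\phi(\xi)\,d\xi$$
with $k$ continuous derivatives. These derivatives depend continuously on $(f,g)\in L^2\times L^2$. We first show that they vanish at $0$.

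Let $S$ consist of the points $x$ that have the submersion property of Fact 6 and are Lebesgue density points of $\{f\ge1/j\}$ for some integer $j$. Define $S'$ likewise from $g$. Then $f$ and $g$ vanish almost everywhere outside $S$ and $S'$.

Suppose that $F(x_0,y_0)=0$ for some $(x_0,y_0)\in S\times S'$. At this point, $F$ is a submersion in $x$ and in $y$ separately. Let $Q$ and $Q'$ be balls of small radius $\varrho$ about $x_0$ and $y_0$. The implicit function theorem gives $c_1,c_2>0$, independent of $\varrho$, such that for all small enough $\varepsilon$ the set $\{|F|\le\varepsilon\}$ fills

- at least a fraction $c_1(\varepsilon/\varrho)^2$ of $Q\times Q'$, and
- at most a fraction $c_2(\varepsilon/\varrho)^2$ of each slice $\{x\}\times Q'$ or $Q\times\{y\}$ of this product.

Choose $j$ and $\varrho$ so that $f\ge1/j$ and $g\ge1/j$ outside a fraction $c_1/(4c_2)$ of the respective balls. Then $fg\ge j^{-2}$ on at least half of $\{|F|\le\varepsilon\}\cap(Q\times Q')$. This contradicts Eq. (7).

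So $F$ has no zero on $S\times S'$. If $f$ and $g$ are restricted to compact subsets of $S$ and $S'$, the corresponding density vanishes near $0$. Such restrictions approximate $f$ and $g$ in $L^2$. Hence $\phi$ and its derivatives up to order $k$ vanish at $0$.

Taylor's formula and $k\ge N_A/5$ now give, for $|w|\le t$,
$$\phi(w)\le\pi^{-2}\int\frac{(2t|\xi|)^k}{k!}|\hat\phi(\xi)|\,d\xi\le\pi^{-2}\int(30t\zeta)^k|\hat\phi(\xi)|\,d\xi .$$
Where $\zeta\le1/(60t)$, use $(30t\zeta)^k\le2^{-k}$ and $|\hat\phi|\le P$. Elsewhere, use $(30t\zeta)^k\le(60t)^{2N}\min(\zeta^k,\zeta^{2N})$ and $|\hat\phi(\xi)|\le\|T_\xi\|\sqrt{2^NP}$. The integral of $\phi$ over $|w|\le t$ is then at most
$$N^22^{-k}P+t^2(60t)^{2N}K\sqrt{2^NP},$$
which implies the claim. ∎

**Theorem 2.** *All but a fraction $2^{-\Omega(N)}$ of the pure states of $\bigotimes_i\mathbb C^{d_i}$ have the following property. In every exact simulation, run on independent uniformly random bases, the expected number of bits crossing each cut $(A,B)$ is at least*
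$$\min(W_A,W_B)-O(N).$$

*Proof.* Name the sides so that $N_A\le N_B$. If $N_A<N^{0.9}$, then $W_A=O(N)$ and there is nothing to prove. For every other cut take $\mathcal U=\Omega_A$ and $\mathcal V=\Omega_B$, so that $L=\min(W_A,W_B)$. There are at most $2^N$ cuts. We may therefore assume that $\Psi$ satisfies Fact 6, and the bound of Lemma 2 for all these cuts.

By Eq. (4),
$$\mathbf E_\lambda\sum_\tau\varepsilon^{-2}\int_{|F|\le\varepsilon}f_\tau g_\tau\,d\mu\le2\mu\{|F|\le\varepsilon\},$$
which tends to $0$ with $\varepsilon$. By Fatou's lemma, Eq. (7) holds for almost every $\lambda$ and every $\tau$.

By Fact 4, at most $2^\ell$ transcripts of positive probability have length at most $\ell$. The square roots of their probabilities sum to at most $2^{\ell/2}$. Summing Lemma 3 over them and averaging over $\lambda$, we find that the outputs satisfy
$$\mathbf P\{|F|\le t,\ |\tau|\le\ell\}\le1/N+(60t)^{3N}C^N2^{(\ell-L)/2}.\tag{8}$$

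For a suitable constant $C'$, the right side is at most $2/N$ when $\ell=L-6N\lg(C't)$. Apply this to every power of two $t\in[1,N]$. By Eq. (4) and Fact 6, the outputs also satisfy $\mathbf E|F|^2\le162$, so $\mathbf P\{|F|>N/2\}=O(N^{-2})$. Hence, outside an event of probability $O(\lg N/N)$,
$$|\tau|\ge L-6N\lg\big(2C'(1+|F|)\big).$$
Since $L\le2N\lg N$ and $\mathbf E|F|=O(1)$, taking expectations gives $\mathbf E|\tau|\ge L-O(N)$. ∎

**Corollary 1.** *The lower bounds below hold for the states of Theorem 2. The upper bounds hold for every state, provided one designated custodian knows it.*

1. *Let $W^*=\min\{W,\,2(W-\max_iw_i)\}$. In the leader model, the optimal cost is at least $W^*-O(N)$ and at most $W^*+O(\sum_id_i\lg\lg4d_i)$.*
2. *Let all dimensions equal $d$, and let every two custodians share a link. The optimal cost is at most $(1-\frac1m)W+O(md\lg\lg4d)$. It is at least $(1-\frac1m)W-O(md)$ for even $m$, and at least $(1-\frac2{m+1})W-O(md)$ for odd $m$.*

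*Proof.* Suppose no $w_i$ exceeds $W/2$. Let $j$ be the first index with $w_1+\dots+w_j>W/2$. The sets $\{i<j\}$, $\{j\}$ and $\{i>j\}$ each have weight at most $W/2$. For each nonempty one, say $A$, put the leader on the other side. The links of $A$ then carry at least $W_A-O(N)$ expected bits, and these bounds add up to $W-O(N)$. Theorem 1 gives the upper bound.

Suppose instead that $w_1>W/2$. Apply Theorem 2 to the cut isolating custodian 1, once with the leader on each side. For the upper bound, custodian 1 plays the leader of Algorithm 1, and the actual leader relays his communication.

For the second statement, custodian 1 again plays the leader, which saves one link. For the lower bound, average over uniformly random sets $A$ of size $j=\lfloor m/2\rfloor$, in the spirit of symmetrization [14]. Each link crosses the cut with probability $2j(m-j)/(m(m-1))$, and at least $jW/m-O(N)$ expected bits cross. Dividing gives the claim. ∎

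## 5. Simulation with a Broadcast Channel

In this section all dimensions equal $d=r+1$, so $N=mr$. The custodians know the state and write on a common board, each bit being counted once. The contents of the board, together with any shared randomness, determine who writes next and when the protocol ends. We again assume that $N$ is large, and put $\delta=1/\lg N$.

Once coarse roundings are public, each custodian can compute his own first-order effect on $F$. Reporting one real number is then cheaper than refining all his coordinates.

Fix an $N^{-3}$-net $\mathcal N$ of the unit sphere of $\mathbb C^d$, with $|\mathcal N|\le(3N^3)^{2d}$.

**Fact 7.** Let $\Lambda$ be the maximum of $|F|$ on product unit vectors. With probability $1-2^{-\Omega(N)}$, we have $\Lambda^2=O(N/\delta)$. Indeed, replacing one factor at a time shows that $\Lambda$ is at most twice the maximum over $\mathcal N^m$, and a union bound applies, as in Ref. [15].

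Moreover, let $u_i$ be unit vectors, let $e_i\perp u_i$, and put $\varepsilon^2=\sum_i\|e_i\|^2$. The polynomial $s\mapsto F(\bigotimes_i(u_i+se_i))$ has modulus at most $2\Lambda$ on the circle $|s|=1/\varepsilon$. By Cauchy's estimate, its coefficient of degree $j$ has modulus at most $2\Lambda\varepsilon^j$.

**Algorithm 2.** Use the base distributions of Section 3 and Eq. (1), but with $h=\delta^2N^{-3/4}$.

1. In turn, each custodian computes $\sigma$ from the board as in Algorithm 1. He draws $(J_i,v_i,\hat v_i)$ directly from the tilt by $\langle\hat v_i,\sigma\hat v_i\rangle$ and writes $\hat v_i$.
2. Custodian 1 writes a uniformly random $N$th root of unity $\omega$, and draws $U$ privately.
3. Put $\hat u_i=\hat v_i/\|\hat v_i\|$, and write $v_i$ as a multiple of $\hat u_i+e_i$ with $e_i\perp\hat u_i$. Custodian $i$ computes $\ell_i=F(\hat u_1\otimes\cdots\otimes e_i\otimes\cdots\otimes\hat u_m)$. He writes the integer $k_i$ nearest to $m\delta^{-3}\mathrm{Re}(\omega\ell_i)$.
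4. Put $Y=\mathrm{Re}\big(\omega F(\bigotimes_i\hat u_i)\big)+\delta^3\sum_ik_i/m$. If $|Y|\ge\delta^2/2$ and $U\le1-\delta$, custodian 1 accepts.
5. Otherwise, everyone writes the coordinates of $v_i$ to within $3/N$. Custodian 1 uses Lemma 1 and accepts if and only if $Ub(v)\le a(v)$.
6. On acceptance, the custodians output the $J_i$. Otherwise they restart.

**Theorem 3.** *For large $N$ and all but a fraction $2^{-\Omega(N)}$ of the pure states of $(\mathbb C^d)^{\otimes m}$, Algorithm 2 is an exact simulation of cost at most*
$$\tfrac12mr\lg(m^3r)+\tfrac14m\lg m+O(N\lg\lg N).$$

*Proof.* Assume the properties in Facts 6 and 7. As in Theorem 1, step 1 produces the tilt by $b$. For exactness it suffices to show that acceptance in step 4 implies $Ub(v)\le a(v)$.

Let $u_i=v_i/\|v_i\|$, $u=\bigotimes_iu_i$ and $F'=F(\bigotimes_i(\hat u_i+e_i))$. Here $\varepsilon^2=\sum_i\|e_i\|^2=O(Nh^2)$, so $|F(u)|\le|F'|\le(1+o(1))|F(u)|$. By Fact 7, the terms of degree at least two in the $e_i$ contribute $O(\Lambda\varepsilon^2)=O(\delta^3)$ to $F'$. Therefore
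$$Y=\mathrm{Re}(\omega F')+O(\delta^3).\tag{9}$$
In particular, acceptance in step 4 implies $|F(u)|\ge\delta^2/4$.

Extend each $u_i$ to an orthonormal basis. Let $S_j$ be the sum of $|F|^2$ over the product basis vectors that differ from $u$ in exactly $j$ places. Fact 7 gives $S_1\le4\Lambda^2$, and counting terms gives $S_j\le N^j\Lambda^2$. We also have
$$v_iv_i^*+\tfrac12h^2I\le\|v_i\|^2(1+2h^2)\big(u_iu_i^*+2h^2(I-u_iu_i^*)\big).$$
Consequently,
$$\frac{b(v)}{a(v)}\le(1+2h^2)^m\Big(1+\frac{\sum_{j\ge1}(2h^2)^jS_j}{|F(u)|^2}\Big)\le\big(1+O(N^{-1/2})\big)\Big(1+\frac{O(\delta^7)}{|F(u)|^2}\Big).$$
This is $1+O(\delta^3)$ when $|F(u)|\ge\delta^2/4$. Together with $U\le1-\delta$, it gives $Ub(v)\le a(v)$.

We turn to the cost. By Fact 3, step 1 uses
$$N\lg(1/(rh^2))+O(N)=\tfrac12N\lg(m^3r)+O(N\lg\lg N)$$
bits. Applying Fact 7 with suitable phases on the $e_i$ gives $\sum_i|\ell_i|\le2\Lambda\varepsilon=O(N^{1/4})$. An integer $k$ has a self-delimiting code of length $\lg(2+|k|)+O(\lg\lg(4+|k|))$. By concavity, steps 2 and 3 therefore use at most $\frac14m\lg N+O(N\lg\lg N)$ bits. Note that $m\lg N\le m\lg m+N$.

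Under the tilt by $a$, the event $|F(u)|<\delta$ has probability at most $\delta^2D/\|\Psi\|^2\le2\delta^2$. By Eq. (2), the tilts by $a$ and $b$ differ by $O(N^{-1/2})$ in total variation. When $|F(u)|\ge\delta$, the choice of $\omega$ gives $|\mathrm{Re}(\omega F')|\ge\delta^2$ with probability $1-O(\delta)$. By Eq. (9), step 5 is thus reached with probability $O(\delta)$.

The first messages of step 5 have total length $O(N\lg N)$, so they add $O(N)$ expected bits. The test of Lemma 1 would add only $O(N)$ expected bits even if it were always run. Finally, restarts multiply the cost by $1+O(N^{-1/2})$. ∎

For the converse, we show that the board usually confines the outputs to a small region. The *purity* of a product probability measure $\nu=\bigotimes_i\nu_i$ on unit vectors is $\prod_i\mathrm{Tr}\,\sigma_i^2$, where $\sigma_i=\int zz^*d\nu_i(z)$.

**Lemma 4.** *With probability $1-2^{-\Omega(N)}$, we have $\mu\{|F|\le2\delta\}=O(\delta^2)$, and every product probability measure $\nu$ of purity at most $N^{-8}$ satisfies $\nu\{|F|\le2\delta\}\ge\delta^2/4$.*

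*Proof.* Let $\chi(w)=\min(1,\max(0,2-|w|/\delta))$. For fixed $\nu$, the variable $\int\chi(F)\,d\nu$ has mean at least $\delta^2/2$. Its Lipschitz constant in $\Psi$ is at most $\delta^{-1}\|\bigotimes_i\sigma_i\|^{1/2}$, hence at most $\delta^{-1}$ times the fourth root of the purity.

Similarly, $\int\chi(F/2)\,d\mu$ has mean at most $16\delta^2$ and Lipschitz constant at most $\delta^{-1}D^{-1/2}$. Since $D\ge N^2/4$, concentration gives the first claim.

Consider the measures of purity $O(N^{-8})$ in which every $\nu_i$ is uniform on a list of $N^2$ points of $\mathcal N$. There are $\exp(O(N^3\lg N))$ of them. Each has $\int\chi(F)\,d\nu\ge3\delta^2/8$, except with probability $\exp(-\Omega(\delta^6N^4))$. We may assume this for all of them, along with the bound on $\Lambda$ in Fact 7.

Now let $\nu$ have purity at most $N^{-8}$. Draw $N^2$ independent points from each $\nu_i$, and let $\nu'$ be the product of the empirical measures. Since $\mathrm{Tr}\,\sigma_i^2\ge1/d$, the expected purity of $\nu'$ is at most $(1+dN^{-2})^mN^{-8}\le2N^{-8}$. The variable $\int\chi(F)\,d\nu'$ has mean $\int\chi(F)\,d\nu$. Its variance is at most $m/N^2$, because tuples that share no sample point are independent.

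Some choice of points therefore has purity at most $8N^{-8}$ and error at most $2N^{-1/2}$. Moving these points to $\mathcal N$ changes the purity by a factor $1+o(1)$, and the integral by at most $\Lambda mN^{-3}/\delta$. Hence $\int\chi(F)\,d\nu\ge3\delta^2/8-o(\delta^2)\ge\delta^2/4$. ∎

**Theorem 4.** *For large $N$ and all but a fraction $2^{-\Omega(N)}$ of the pure states of $(\mathbb C^d)^{\otimes m}$, every exact broadcast simulation, even with shared randomness, costs at least*
$$\lfloor m/2\rfloor\,r\lg(m^3r)-O(N\lg\lg N).$$

*Proof.* Use random bases, let $\tau$ be the whole board, and fix a cut with $|A|=\lfloor m/2\rfloor$. The boards form a prefix-free set. Given $\lambda$, a board imposes a separate condition on each input. So the conclusions of Fact 4 hold, and the outputs $z_1,\dots,z_m$ have a product distribution $\nu$ given $(\lambda,\tau)$.

By Eq. (4) and Lemma 4, the outputs satisfy $\mathbf P\{|F|\le2\delta\}=O(\delta^4)$. By Lemma 4 again, $\nu$ has purity at most $N^{-8}$ with probability only $O(\delta^2)$.

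When the purity is larger, the top eigenvalues $p_i$ of the $\sigma_i$ satisfy $\prod_ip_i\ge N^{-8}$. Hence $\sum_i(1-p_i)\le8\ln N$. Let $u_i\in\mathcal N$ be nearest to a top eigenvector of $\sigma_i$, and define
$$\mathcal U=\Big\{x\in\Omega_A:\sum_{i\in A}\big(1-|\langle u_i,x_i\rangle|^2\big)\le\delta^{-2}\Big\}.$$
Define $\mathcal V$ in the same way on $B$. These sets depend on $(\lambda,\tau)$. By Markov's inequality, the outputs lie in $\mathcal U\times\mathcal V$ with probability $1-O(\delta)$.

Under $\mu$, the summands are independent, with density $rs^{r-1}$ on $[0,1]$. Dirichlet's integral gives
$$\mu(\mathcal U)\le\Gamma_A\delta^{-2N_A}/N_A!\le\big(3e\delta^{-2}/m\big)^{N_A},$$
and similarly for $\mathcal V$. Also $\Gamma_BN^{-N_B}\le m^{-N_B}$. The parameter $L$ of Lemma 2 does not depend on $u$, and it satisfies
$$L\ge W_A+N_A\lg m-O(N\lg\lg N)=N_A\lg(m^3r)-O(N\lg\lg N).$$

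There are only $2^{O(N\lg N)}$ choices of $u\in\mathcal N^m$, so we may assume the bound of Lemma 2 for all of them. Apply Lemma 3 to $f_\tau\mathbf 1_{\mathcal U}$ and $g_\tau\mathbf 1_{\mathcal V}$, which inherit Eq. (7) from $f_\tau$ and $g_\tau$. This gives Eq. (8) for the event further restricted to outputs in $\mathcal U\times\mathcal V$. The last paragraph of the proof of Theorem 2 then applies with exceptional probability $O(\delta)$. It yields $\mathbf E|\tau|\ge L-O(\delta L)-O(N)=L-O(N)$. ∎

## 6. Conclusion, Discussion and Open Problems

For $m$ systems of dimension $d$, the optimal cost of general entanglement simulation through a leader is $(1+o(1))m(d-1)\lg(m^2d)$ as $md\to\infty$. Typical pure states already require this much. Shared randomness does not change the leading term, and neither does a complete graph of links when $m\to\infty$.

Broadcast does change it for typical pure states. Theorems 3 and 4 give the leading term $\frac12md\lg(m^3d)$ whenever $d\to\infty$ and $m$ is even or tends to infinity.

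Several questions remain. For fixed $d$, the leading terms of our broadcast bounds differ by $\frac14m\lg m$. For typical states of qubits, we know only that the constant lies between $\frac32$ and $\frac74$. We do not know whether the term $\sum_id_i\lg\lg d_i$ in Theorem 1 can be removed. Our hard states are random, and explicit examples would be of interest. Finally, we have not treated finite-precision arithmetic, nor the question of parallel time raised in Ref. [1].

## References

1. G. Brassard, L. Devroye, C. Gravel. Remote sampling with applications to general entanglement simulation. arXiv:1807.06649, 2018.
2. G. Brassard, L. Devroye, C. Gravel. Exact classical simulation of the GHZ distribution. arXiv:1303.5942.
3. T. Maudlin. Bell's inequality, information transmission, and prism models. *PSA 1992*, vol. 1, 404–417.
4. G. Brassard, R. Cleve, A. Tapp. Cost of exactly simulating quantum entanglement with classical communication. *Phys. Rev. Lett.* 83, 1874, 1999.
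5. M. Steiner. Towards quantifying non-local information transfer: finite-bit non-locality. *Phys. Lett. A* 270, 239, 2000.
6. S. Massar, D. Bacon, N. Cerf, R. Cleve. Classical simulation of quantum entanglement without local hidden variables. *Phys. Rev. A* 63, 052305, 2001.
7. R. Castellano, P. Sekatski, N. Brunner. The cost of classically simulating quantum communication is as high as it could be. arXiv:2610.19060, 2026.
8. A. Montanaro. Quantum states cannot be transmitted efficiently classically. arXiv:1612.06546.
9. A. Broadbent, P. R. Chouha, A. Tapp. The GHZ state in secret sharing and entanglement simulation. arXiv:0810.0259.
10. C. de Gois, T. S. R. Santos, C. Vieira. Quantum communication and Bell nonlocality require infinite classical communication to simulate. arXiv:2609.04182, 2026.
11. J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series* 12, 36–38, 1951.
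12. S. P. Lipshitz, R. A. Wannamaker, J. Vanderkooy. Quantization and dither: a theoretical survey. *J. Audio Eng. Soc.* 40, 355–375, 1992.
13. B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
14. J. M. Phillips, E. Verbin, Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. *SODA*, 2012.
15. D. Gross, S. T. Flammia, J. Eisert. Most quantum states are too entangled to be useful as computational resources. *Phys. Rev. Lett.* 102, 190501, 2009.
16. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
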